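\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\V}{\mathbb V}

\title{Asymptotic Normality under Covariate-Adaptive Randomization\\
with Multiple Treatments: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{bcs19}: under covariate-adaptive randomization with multiple treatments, the ``fully saturated'' regression estimator of the average treatment effects is asymptotically normal, and it yields asymptotically exact tests once its variance estimator is corrected. The assumptions and conclusions are unchanged. Earlier proofs use either a coupling with partial-sum processes or a conditional Lindeberg--Feller theorem. We show that neither is needed. When each treatment-by-stratum mean is standardized by the realized size of its cell, one exact identity reduces the theorem to the central limit theorem for i.i.d.\ variables. The same identity gives consistency of the variance estimator. We then derive the corresponding results for the regression with ``strata fixed effects'' from its normal equations, without inverting a matrix.
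\end{abstract}

\section{Introduction}

This paper revisits the large-sample theory of experiments in which units are grouped into finitely many strata and then allocated among several treatments, with target proportions that may differ from one stratum to another. For such experiments, \citet{bcs19}, henceforth BCS, find the limiting distribution of the estimator based on a ``fully saturated'' linear regression (their Theorem 3.1) and use it to build tests whose null rejection probability tends to the nominal level (their Theorem 3.3). The difficulty is that the assignments may depend on one another, and on the strata of all units, in an almost arbitrary way. The realized proportions are only required to converge, at no particular rate, and the outcomes need only have two moments.

Two methods of proof are in use. BCS sort the units by stratum and treatment, replace the outcomes with auxiliary i.i.d.\ sequences, and exchange random limits of summation for deterministic ones. The last step rests on the partial-sum process argument of \citet[Lemma B.1]{bcs18}. \citet{rafi23}, \citet{gu25} and \citet{kim26} proceed in the same way. The second method, due in this setting to \citet{yys22}, is the simplest we know of and the closest to ours. It conditions on all strata and assignments, verifies Lindeberg's condition for a triangular array with random weights, applies the Lindeberg--Feller theorem conditionally, and combines the result with the limit of the stratum frequencies. \citet{yys22} state their theorem for one contrast and common target proportions, but the method is more general; see \citet[Lemma D.7]{maic26} for a recent version.

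We first treat the ``fully saturated'' regression. Call the units with a given treatment and stratum a \emph{cell}, and standardize each cell mean by the realized size of its cell instead of by the sample size. Given the strata and assignments, these standardized means are independent. Moreover, the law of each is exactly the $m$th term of one fixed sequence of laws, where $m$ is the size of the cell. That sequence is the one whose convergence is asserted by the i.i.d.\ central limit theorem, so all that has to be checked is that the cells grow. There is no triangular array and no remainder term. The argument, given in Lemma \ref{lem:cells}, does not use the fact that the cell statistics are means, and so it also covers the variance estimators.

We then treat the regression with ``strata fixed effects.'' Its normal equations give an exact formula for the difference between the two estimators, and Theorems 4.1 and 4.2 of BCS follow from this formula and the same lemma.

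Several ingredients are borrowed. The split of the estimation error into a between-strata and a within-strata part appears in BCS and in \citet{yys22}. So does the conditional independence of the outcomes, and the use of bounded convergence to remove the conditioning is standard in the second method. That a limit law survives an independent random index is classical; see \citet{robbins48}, who uses characteristic functions, and \citet{dobrushin55}. \citet{melfi00} carry i.i.d.\ results over to treatment arms of random size in response-adaptive designs. Our contribution is to notice that, after standardizing cell by cell, the elementary random-index argument is enough for the whole theorem, and to give the short derivation for ``strata fixed effects.''

Section \ref{sec:setup} fixes notation and assumptions. Sections \ref{sec:sat} and \ref{sec:sfe} state the results for the two regressions. These are all five theorems in the main text of BCS, with the same numbers as there. The Appendix contains the proofs.

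\section{Setup and Notation}\label{sec:setup}

The treatments are $\cA=\{1,\dots,|\cA|\}$, the control is $0$, and $\cA_0=\{0\}\cup\cA$. Unit $i$ has potential outcomes $Y_i(a)$ and covariates $Z_i$, and
\[
W^{(n)}=\{(Y_i(0),\dots,Y_i(|\cA|),Z_i):1\le i\le n\}
\]
is an i.i.d.\ sample from a distribution $Q$. The stratum $S_i=S(Z_i)$ lies in a finite set $\cS$, and $p(s)=P\{S_i=s\}>0$ for each $s\in\cS$. Unit $i$ receives $A_i\in\cA_0$, and its observed outcome is $Y_i=Y_i(A_i)$. Write $S^{(n)}=(S_1,\dots,S_n)$, $A^{(n)}=(A_1,\dots,A_n)$, and
\[
\mu_a(s)=E[Y_i(a)|S_i=s]~,\qquad \sigma_a^2(s)=\var[Y_i(a)|S_i=s]~.
\]
The cell $(a,s)\in\cA_0\times\cS$ consists of the $n_a(s)$ units with $A_i=a$ and $S_i=s$, and $\bar Y_{n,a}(s)$ is their average outcome. Stratum $s$ contains $n(s)$ units and has target proportions $\pi_a(s)\in(0,1)$, which sum to one over $a\in\cA_0$. The symbol $\sum_{a,s}$ denotes a sum over all cells, control cells included.

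The following are Assumptions 2.1 and 2.2 of BCS.

\begin{assumption}\label{ass:moments}
For each $a\in\cA_0$, $E[Y_i(a)^2]<\infty$ and $\max_{s\in\cS}\sigma_a^2(s)>0$.
\end{assumption}

\begin{assumption}\label{ass:rand}
(a) $W^{(n)}\indep A^{(n)}\,|\,S^{(n)}$. (b) $n_a(s)/n(s)\toP\pi_a(s)$ for each $(a,s)\in\cA\times\cS$.
\end{assumption}

Part (b) extends to $a=0$ by subtraction. With the law of large numbers for the strata, it gives
\begin{equation}\label{eq:counts}
\frac{n(s)}{n}\toP p(s)\quad\text{and}\quad\frac{n_a(s)}{n}\toP p(s)\pi_a(s)>0\quad\text{for every cell.}
\end{equation}
In particular, with probability tending to one no cell is empty, and then both regressions below have full rank. Algebraic identities are asserted on this event. The values given to the statistics outside it do not affect any limit.

The parameter is $\theta(Q)=(E[Y_i(a)-Y_i(0)]:a\in\cA)$, and the null hypothesis is
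\begin{equation}\label{eq:null}
H_0:\Psi\theta(Q)=c~,
\end{equation}
where $\Psi$ is an $r\times|\cA|$ matrix of rank $r$. To write contrasts with the control compactly, let $d_a$ be the $a$th unit vector of $\mathbf R^{|\cA|}$ for $a\in\cA$, and let $d_0=-(1,\dots,1)'$. Then $\sum_{a\in\cA_0}x_ad_a=(x_a-x_0:a\in\cA)$. The centered vector of treatment effects in stratum $s$ is
\[
h(s)=\sum_{a\in\cA_0}\mu_a(s)d_a-\theta(Q)~,\qquad\text{so that}\qquad E[h(S_i)]=0~.
\]

\section{``Fully Saturated'' Linear Regression}\label{sec:sat}

In this section the regression is
\begin{equation}\label{eq:sat-reg}
Y_i=\sum_{s\in\cS}\delta(s)I\{S_i=s\}+\sum_{(a,s)\in\cA\times\cS}\beta_a(s)I\{A_i=a,S_i=s\}+u_i~.
\end{equation}
Its regressors span the same space as the cell indicators, so the least squares fitted values are the cell means. The estimator of $(\beta_a(s):a\in\cA)$ is therefore $\hat\beta_n(s)=\sum_{a\in\cA_0}\bar Y_{n,a}(s)d_a$, and the estimator of $\theta(Q)$ is
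\begin{equation}\label{eq:theta}
\hat\theta_n=\sum_{s\in\cS}\frac{n(s)}{n}\hat\beta_n(s)=\sum_{a,s}\frac{n(s)}{n}\bar Y_{n,a}(s)\,d_a~.
\end{equation}
The main theorem describes its limiting distribution.

\begin{theorem}\label{thm:sat}
Under Assumptions \ref{ass:moments} and \ref{ass:rand},
\[
\sqrt n(\hat\theta_n-\theta(Q))\tod N(0,\V_{\rm sat})~,
\]
where $\V_{\rm sat}=\V_H+\V_{\tilde Y}$ and
\[
\V_H=\sum_{s\in\cS}p(s)h(s)h(s)'~,\qquad
\V_{\tilde Y}=\sum_{a,s}\frac{p(s)\sigma_a^2(s)}{\pi_a(s)}\,d_ad_a'~.
\]
\end{theorem}

These matrices are those of BCS. In their notation, $h_a(s)=E[m_a(Z_i)-m_0(Z_i)|S_i=s]$ and $\sigma^2_a(s)=\sigma^2_{\tilde Y(a)}(s)$. The terms of $\V_{\tilde Y}$ with $a=0$ form a multiple of the matrix of ones, and the others form a diagonal matrix.

\begin{remark}
The complete proof consists of Appendix \ref{app:sat} and Lemma \ref{lem:cells}. It dispenses with the main step of each earlier method. BCS compare a sum of random length with a sum of deterministic length and must show that the difference is negligible. We leave the lengths random, so there is no difference to bound. \citet{yys22} keep the random weights inside a sum over units. The laws of the summands then vary with $n$ and with the realized assignment, which calls for Lindeberg's condition and a conditional central limit theorem for arrays. We keep the finitely many weights outside, where Slutsky's theorem handles them. What remains in each cell has a conditional law indexed by a single integer.
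\end{remark}

\begin{remark}
Lemma \ref{lem:cells} assumes no moments, does not require normal limits, and uses Assumption \ref{ass:rand}.(b) only through $n_a(s)\toP\infty$. It therefore applies as it stands to other cell statistics, such as quantiles, whenever their limit under i.i.d.\ sampling is known.
\end{remark}

We turn to variance estimation. Let $\mathbb C_n$ be the regressor matrix in \eqref{eq:sat-reg}, let $\hat u_i$ be the residuals, and let $\mathbb R_n$ be the matrix, with entries $0$ and $n(s)/n$, that maps the estimated coefficients to $\hat\theta_n$. With $\mathbb L_n=\mathbb R_n(\mathbb C_n'\mathbb C_n)^{-1}\mathbb C_n'$, the conventional homoskedasticity-only and heteroskedasticity-consistent estimators are
\begin{equation}\label{eq:usual}
\hat\V_{\rm ho}=\Big(\sum_{i=1}^n\hat u_i^2\Big)\mathbb L_n\mathbb L_n'~,\qquad
\hat\V_{\rm hc}=n\,\mathbb L_n\diag(\hat u_i^2:1\le i\le n)\,\mathbb L_n'~.
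\end{equation}

\begin{theorem}\label{thm:se}
Under Assumptions \ref{ass:moments} and \ref{ass:rand},
\[
\hat\V_{\rm ho}\toP\Big(\sum_{a,s}p(s)\pi_a(s)\sigma_a^2(s)\Big)\sum_{a,s}\frac{p(s)}{\pi_a(s)}\,d_ad_a'
\qquad\text{and}\qquad
\hat\V_{\rm hc}\toP\V_{\tilde Y}~.
\]
\end{theorem}

Since $\hat\V_{\rm hc}$ misses $\V_H$, BCS propose $\hat\V_{\rm sat}=\hat\V_H+\hat\V_{\rm hc}$, where
\[
\hat\V_H=\sum_{s\in\cS}\frac{n(s)}{n}(\hat\beta_n(s)-\hat\theta_n)(\hat\beta_n(s)-\hat\theta_n)'~.
\]
Let $\chi^2_{r,1-\alpha}$ denote the $1-\alpha$ quantile of the $\chi^2_r$ distribution.

\begin{theorem}\label{thm:test}
Under Assumptions \ref{ass:moments} and \ref{ass:rand}, $\hat\V_{\rm sat}\toP\V_{\rm sat}$. If \eqref{eq:null} also holds, then for each $\alpha\in(0,1)$,
\begin{equation}\label{eq:exact}
P\left\{n(\Psi\hat\theta_n-c)'(\Psi\hat\V_{\rm sat}\Psi')^{-1}(\Psi\hat\theta_n-c)>\chi^2_{r,1-\alpha}\right\}\to\alpha~.
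\end{equation}
\end{theorem}

\section{Linear Regression with ``Strata Fixed Effects''}\label{sec:sfe}

In this section the regression is
\begin{equation}\label{eq:sfe-reg}
Y_i=\sum_{s\in\cS}\delta^*_sI\{S_i=s\}+\sum_{a\in\cA}\beta_a^*I\{A_i=a\}+u_i~,
\end{equation}
and $\hat\theta_n^*$ is the least squares estimator of $(\beta_a^*:a\in\cA)$. Its behavior depends on the imbalances
\[
D_{n,a}(s)=\sqrt n\left(\frac{n_a(s)}{n(s)}-\pi_a(s)\right),\qquad(a,s)\in\cA_0\times\cS~,
\]
which we set to zero if $n(s)=0$. Assumption 4.1 of BCS restricts them as follows.

\begin{assumption}\label{ass:sfe}
(a) $W^{(n)}\indep A^{(n)}\,|\,S^{(n)}$. (b) $\pi_a(s)=\pi_a$ does not depend on $s$. (c) Almost surely, the law of $(D_{n,a}(s):(a,s)\in\cA\times\cS)$ given $S^{(n)}$ converges weakly to $N(0,\diag(\Sigma_D(s)/p(s):s\in\cS))$, where, for some $\tau(s)\in[0,1]$,
\begin{equation}\label{eq:SigmaD}
\Sigma_D(s)_{[a,b]}=\tau(s)\left(\pi_aI\{a=b\}-\pi_a\pi_b\right)~.
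\end{equation}
\end{assumption}

We use \eqref{eq:SigmaD} also when $a$ or $b$ is $0$. With $h_0(s)=0$, put
\[
\xi_a(s)=h_a(s)-\sum_{b\in\cA_0}\pi_bh_b(s)~,\qquad a\in\cA_0~.
\]

\begin{theorem}\label{thm:sfe}
Under Assumptions \ref{ass:moments} and \ref{ass:sfe},
\[
\sqrt n(\hat\theta^*_n-\theta(Q))\tod N(0,\V_{\rm sfe})~,
\]
where $\V_{\rm sfe}=\V_H+\V_{\tilde Y}+\V_A$ and
\[
\V_A=\sum_{s\in\cS}p(s)\sum_{a,b\in\cA_0}\xi_a(s)\xi_b(s)\frac{\Sigma_D(s)_{[a,b]}}{\pi_a\pi_b}\,d_ad_b'~.
\]
\end{theorem}

Four pairs $(a,b)$ contribute to each entry of $\V_A$, and they give the four terms in the entrywise formula of BCS. The last theorem concerns what BCS call ``strong balance.''

\begin{theorem}\label{thm:sfe-test}
Let Assumptions \ref{ass:moments} and \ref{ass:sfe} hold with $\tau(s)=0$ for every $s\in\cS$. Then $\hat\V_H+\hat\V_{\rm hc}\toP\V_{\rm sfe}$, and under \eqref{eq:null} the conclusion \eqref{eq:exact} holds with $\hat\theta_n^*$ in place of $\hat\theta_n$.
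\end{theorem}

\begin{remark}
BCS obtain Theorem \ref{thm:sfe} by partialling out the strata, inverting the limiting Gram matrix, and linearizing. We use instead the exact identity \eqref{eq:difference}, which writes $\hat\theta_n^*-\hat\theta_n$ as a weighted sum of imbalances times average residuals. It shows that $\V_A$ is the asymptotic variance of this difference, and that $\xi_a(s)$ is the limit of the average residual in cell $(a,s)$.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Additional Notation}

We write $\ii$ for the imaginary unit and $\hat\sigma^2_{n,a}(s)$ for the sample variance, with divisor $n_a(s)$, of the outcomes in cell $(a,s)$. Normal distributions may be degenerate, so cells with $\sigma_a^2(s)=0$ need no separate treatment.

The proofs use only the following textbook results: the weak law of large numbers for i.i.d.\ variables with a finite mean; the central limit theorem for i.i.d.\ vectors with finite second moments; L\'evy's theorem that $X_n\tod X$ if and only if the characteristic function of $X_n$ converges pointwise to that of $X$; Slutsky's theorem and the continuous mapping theorem; and bounded convergence, in the form that $E|X_n|\to0$ if $X_n\toP0$ and the $X_n$ are bounded by a constant.

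\section{Proof of Main Theorems}

\subsection{Proof of Theorem \ref{thm:sat}}\label{app:sat}

Adding and subtracting $\mu_a(s)$ in \eqref{eq:theta} gives
\begin{equation}\label{eq:decomp}
\sqrt n(\hat\theta_n-\theta(Q))=H_n+\sum_{a,s}w_{n,a}(s)\,G_{n,a}(s)\,d_a~,
\end{equation}
where
\[
H_n=\frac1{\sqrt n}\sum_{i=1}^nh(S_i)~,\qquad
G_{n,a}(s)=\sqrt{n_a(s)}\,\big(\bar Y_{n,a}(s)-\mu_a(s)\big)~,\qquad
w_{n,a}(s)=\frac{n(s)}{\sqrt{n\,n_a(s)}}~.
\]
By the central limit theorem, $H_n\tod H\sim N(0,\V_H)$. By the same theorem, the statistic $m^{-1/2}\sum_{j=1}^m(y_j-\mu_a(s))$, evaluated at $m$ i.i.d.\ draws from the law of $Y_i(a)$ given $S_i=s$, converges in distribution to $G_a(s)\sim N(0,\sigma_a^2(s))$. Evaluated at the outcomes in cell $(a,s)$, this statistic is $G_{n,a}(s)$. The cells grow by \eqref{eq:counts}, so Lemma \ref{lem:cells} with $U_n=H_n$ shows that $H_n$ and the $G_{n,a}(s)$ converge jointly to mutually independent $H$ and $G_a(s)$. Also by \eqref{eq:counts}, $w_{n,a}(s)^2\toP p(s)/\pi_a(s)$. Slutsky's theorem now gives
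\[
\sqrt n(\hat\theta_n-\theta(Q))\tod H+\sum_{a,s}\sqrt{\frac{p(s)}{\pi_a(s)}}\;G_a(s)\,d_a\sim N(0,\V_H+\V_{\tilde Y})~.\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{thm:se}}

Apply Lemma \ref{lem:cells}, with $U_n=0$, to the sample mean and then to the sample variance. Under i.i.d.\ sampling both converge to constants by the law of large numbers. Hence
\begin{equation}\label{eq:lln}
\bar Y_{n,a}(s)\toP\mu_a(s)\qquad\text{and}\qquad\hat\sigma^2_{n,a}(s)\toP\sigma_a^2(s)~.
\end{equation}
We have $\hat\theta_n=\mathbb L_n(Y_1,\dots,Y_n)'$ for all values of the outcomes. Comparing with \eqref{eq:theta}, the column of $\mathbb L_n$ for a unit in cell $(a,s)$ is $n(s)d_a/(n\,n_a(s))$. The squared residuals in that cell sum to $n_a(s)\hat\sigma^2_{n,a}(s)$. Thus \eqref{eq:usual} reads
\[
\hat\V_{\rm ho}=\Big(\sum_{a,s}\frac{n_a(s)}{n}\hat\sigma^2_{n,a}(s)\Big)\sum_{a,s}w_{n,a}(s)^2d_ad_a'~,\qquad
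\hat\V_{\rm hc}=\sum_{a,s}w_{n,a}(s)^2\,\hat\sigma^2_{n,a}(s)\,d_ad_a'~,
\]
and both limits follow from \eqref{eq:counts} and \eqref{eq:lln}.\qed

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}

By \eqref{eq:counts} and \eqref{eq:lln}, $\hat\beta_n(s)\toP\theta(Q)+h(s)$ and $\hat\theta_n\toP\theta(Q)$. Therefore $\hat\V_H\toP\V_H$, and Theorem \ref{thm:se} gives $\hat\V_{\rm sat}\toP\V_{\rm sat}$. For any vector $t\ne0$, Assumption \ref{ass:moments} implies
\[
t'\V_{\rm sat}t\ge\sum_{a\in\cA}t_a^2\sum_{s\in\cS}\frac{p(s)\sigma_a^2(s)}{\pi_a(s)}>0~,
\]
so $\Psi\V_{\rm sat}\Psi'$ is invertible. Under \eqref{eq:null}, Theorem \ref{thm:sat} and the continuous mapping theorem then show that the statistic in \eqref{eq:exact} converges in distribution to $\chi^2_r$.\qed

\subsection{Proof of Theorem \ref{thm:sfe}}

Let $D_n=(D_{n,a}(s):(a,s)\in\cA_0\times\cS)$. Both $D_{n,a}(s)$ and \eqref{eq:SigmaD} sum to zero over $a\in\cA_0$, so the convergence in Assumption \ref{ass:sfe}.(c) extends to $D_n$. Its limit $D$ is centered normal and independent across strata, with $\cov[D_a(s),D_b(s)]=\Sigma_D(s)_{[a,b]}/p(s)$ for $a,b\in\cA_0$. Since $H_n$ is a function of $S^{(n)}$, bounded convergence gives
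\[
\left|E\big[e^{\ii u'H_n+\ii v'D_n}\big]-E\big[e^{\ii u'H_n}\big]E\big[e^{\ii v'D}\big]\right|
\le E\left|E\big[e^{\ii v'D_n}\big|S^{(n)}\big]-E\big[e^{\ii v'D}\big]\right|\to0
\]
for all $u$ and $v$. Hence $(H_n,D_n)\tod(H,D)$ with $H$ and $D$ independent. In particular $D_n=O_P(1)$, so Assumption \ref{ass:rand} holds and the preceding proofs apply.

Let $e_{n,a}(s)$ be the average of the least squares residuals from \eqref{eq:sfe-reg} in cell $(a,s)$. The stratum effect cancels in contrasts with the control, so
\begin{equation}\label{eq:contrast}
\sum_{a\in\cA_0}e_{n,a}(s)\,d_a=\hat\beta_n(s)-\hat\theta_n^*~.
\end{equation}
The indicator of each stratum and of each $a\in\cA_0$ lies in the span of the regressors, so
\begin{equation}\label{eq:normal}
\sum_{a\in\cA_0}n_a(s)e_{n,a}(s)=0\ \text{ for each }s~,\qquad
\sum_{s\in\cS}n_a(s)e_{n,a}(s)=0\ \text{ for each }a~.
\end{equation}
Averaging \eqref{eq:contrast} with weights $n(s)/n$ gives $\hat\theta_n-\hat\theta_n^*=\sum_{a,s}\frac{n(s)}{n}e_{n,a}(s)d_a$. The second half of \eqref{eq:normal} gives $0=\sum_{a,s}\frac{n_a(s)}{n\pi_a}e_{n,a}(s)d_a$. Subtracting the former from the latter,
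\begin{equation}\label{eq:difference}
\sqrt n(\hat\theta_n^*-\hat\theta_n)=\sum_{a,s}\frac{n(s)}{n}\,\frac{e_{n,a}(s)}{\pi_a}\,D_{n,a}(s)\,d_a~.
\end{equation}

Next we find the limit of $e_{n,a}(s)$. The residual sum of squares is at most $\sum_iY_i^2$. Removing the within-cell sum of squares from both sides leaves
\[
\sum_{a,s}n_a(s)e_{n,a}(s)^2\le\sum_{a,s}n_a(s)\bar Y_{n,a}(s)^2~,
\]
so $e_{n,a}(s)=O_P(1)$ by \eqref{eq:counts} and \eqref{eq:lln}. Then \eqref{eq:difference} gives $\hat\theta_n^*-\hat\theta_n\toP0$, and \eqref{eq:contrast} gives $e_{n,a}(s)-e_{n,0}(s)\toP h_a(s)$. By the first half of \eqref{eq:normal},
\[
e_{n,a}(s)=\sum_{b\in\cA_0}\frac{n_b(s)}{n(s)}\big(e_{n,a}(s)-e_{n,b}(s)\big)\toP\sum_{b\in\cA_0}\pi_b\big(h_a(s)-h_b(s)\big)=\xi_a(s)~.
\]

Finally, add \eqref{eq:decomp} and \eqref{eq:difference}, and apply Lemma \ref{lem:cells} as in Appendix \ref{app:sat} but with $U_n=(H_n,D_n)$. By Slutsky's theorem,
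\[
\sqrt n(\hat\theta_n^*-\theta(Q))\tod H+\sum_{a,s}\sqrt{\frac{p(s)}{\pi_a}}\;G_a(s)\,d_a+\sum_{a,s}\frac{p(s)\xi_a(s)}{\pi_a}\,D_a(s)\,d_a~.
\]
The three terms are independent centered normal vectors with variances $\V_H$, $\V_{\tilde Y}$ and $\V_A$.\qed

\subsection{Proof of Theorem \ref{thm:sfe-test}}

Here $\V_A=0$, so $\V_{\rm sfe}=\V_{\rm sat}$. Assumption \ref{ass:rand} holds, as shown above, and Appendix \ref{app:test} shows that this matrix is positive definite and is the limit in probability of $\hat\V_H+\hat\V_{\rm hc}$. Under \eqref{eq:null}, Theorem \ref{thm:sfe} then implies that the test statistic converges in distribution to $\chi^2_r$.\qed

\section{Auxiliary Result}

In this section $k=(a,s)$ indexes cells, $N_{n,k}=n_a(s)$, and $Q_k$ is the law of $Y_i(a)$ given $S_i=s$.

\begin{lemma}\label{lem:cells}
Let Assumption \ref{ass:rand}.(a) hold, and let $N_{n,k}\toP\infty$ for every cell $k$. For each $k$, let $g_{k,m}:\mathbf R^m\to\mathbf R$, $m\ge1$, be Borel functions such that $g_{k,m}$, evaluated at $m$ i.i.d.\ draws from $Q_k$, converges in distribution to some $T_k$ as $m\to\infty$. Let $T_{n,k}$ be $g_{k,N_{n,k}}$ evaluated at the outcomes in cell $k$, taken in the order of $i$, with $T_{n,k}=0$ if the cell is empty. Let $U_n$ be a vector-valued function of $(A^{(n)},S^{(n)})$ with $U_n\tod U$. Then
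\[
\big(U_n,(T_{n,k})_k\big)\tod\big(U,(T_k)_k\big)~,
\]
where $U$ and the $T_k$ are mutually independent.
\end{lemma}

\begin{proof}
For any value $((a_i),(s_i))$ of $(A^{(n)},S^{(n)})$ with positive probability and any Borel sets $B_i$,
\begin{align*}
P\{Y_i\in B_i\text{ for all }i\,|\,A^{(n)}=(a_i),S^{(n)}=(s_i)\}
&=P\{Y_i(a_i)\in B_i\text{ for all }i\,|\,S^{(n)}=(s_i)\}\\
&=\prod_{i=1}^nQ_{(a_i,s_i)}(B_i)~,
\end{align*}
first by Assumption \ref{ass:rand}.(a) and then because $W^{(n)}$ is i.i.d. Given $(A^{(n)},S^{(n)})$, the cells therefore hold independent samples, and cell $k$ holds $N_{n,k}$ i.i.d.\ draws from $Q_k$. Let $\varphi_{k,m}$ be the characteristic function of $g_{k,m}$ evaluated at $m$ such draws, let $\varphi_{k,0}=1$, and let $\varphi_k$ be the characteristic function of $T_k$. For fixed $u$ and $(t_k)_k$, iterated expectations give
\begin{equation}\label{eq:key}
E\Big[e^{\ii u'U_n}\prod_ke^{\ii t_kT_{n,k}}\Big]=E\Big[e^{\ii u'U_n}\prod_k\varphi_{k,N_{n,k}}(t_k)\Big]~.
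\end{equation}
By hypothesis, the nonrandom sequence $\varphi_{k,m}(t_k)$ tends to $\varphi_k(t_k)$ as $m\to\infty$. Since $N_{n,k}$ exceeds any fixed integer with probability tending to one, $\varphi_{k,N_{n,k}}(t_k)\toP\varphi_k(t_k)$. There are finitely many factors, each of modulus at most one. By bounded convergence, the right-hand side of \eqref{eq:key} is therefore
\[
E\big[e^{\ii u'U_n}\big]\prod_k\varphi_k(t_k)+o(1)\;\to\;E\big[e^{\ii u'U}\big]\prod_k\varphi_k(t_k)~,
\]
which is the characteristic function of the stated limit.
\end{proof}

\end{document}
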